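# Memory Limits of Worst-Case Optimal Disturbance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how closely a Disturbance Observer (DO) with limited memory can follow the worst-case optimal set-membership estimate. We treat square linear discrete-time systems with exact measurements, disturbance increments bounded by one, a uniform relative degree $r$, no invariant zero at one, and zero dynamics observable from one disturbance channel. This covers every single-input single-output system that has a bounded DO. Errors are measured in the infinity norm. The DO may be nonlinear and time-varying, provided that its memory is a real vector updated by piecewise continuous maps.

We prove that an optimal DO with bounded memory exists if and only if the nonzero invariant zeros are simple and all their ratios are roots of unity. Otherwise, every bounded-memory DO has, at every large time, a data record on which the optimal error is $r$ and its own error is at least $r+W$. The constant $W$ is computed by linear programming and is positive exactly when a zero lies outside the unit circle. If no zero lies on the unit circle, linear finite-window DOs approach this bound, so the best ratio to the optimal error is exactly $1+W/r$. This ratio is unbounded over third-order systems. If there are at least two nonzero zeros and no ratio of distinct ones is a root of unity, the lower bound persists for DOs that store $\theta k$ numbers at time $k$, for any $\theta<1$. For a scalar disturbance, $k+O(1)$ numbers give exact optimality.

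## I. Introduction

### A. Motivation and Related Work

A disturbance observer (DO) reconstructs an unknown input from measured signals, usually under a bound on its increments [1]–[3]. Li, Cong, and Dong [4] studied this task through the posterior range, the set of disturbance values consistent with the data. They call an estimate optimal if it minimizes the worst-case error over this range. Their Set-Membership Filter-based DO (SMFDO) has a filtering interval $\delta$, and its optimality is established for times $k<\delta$. Their simulations suggest that a small $\delta$ is already close to optimal.

It is natural to ask whether the restriction $k<\delta$ can be removed, by the SMFDO or by any other DO. Earlier work on bounded-error estimation falls into two classes:

- **Exact class:** The posterior range is propagated without approximation [5], and its center is optimal for each data record [6]. Its description can grow with time. Hill, Luo, and Schwerdtfeger [7] give an efficient exact recursion and examine this growth numerically.
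- **Bounded-complexity class:** The range is replaced by a simpler outer bound [8], [9], or a linear filter is designed [10], [11]. The guarantees concern boundedness or the largest error over all records. Recent sharp bounds on the number of retained samples also use the latter criterion [12].

A complicated posterior range does not rule out a simple optimal DO. The DO needs only the center of one projection of a set, and it need not represent any set at all. To our knowledge, no previous result gives the record-by-record loss that limited memory forces on all observers.

### B. Our Contributions

Under the system assumptions of Section II, and for DOs with piecewise continuous memory updates, we obtain the following results.

- We give a necessary and sufficient condition on the invariant zeros for an optimal DO with bounded memory to exist, and we construct one whenever the condition holds.
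- When the condition fails, we prove a lower bound on the regret of every bounded-memory DO. Without zeros on the unit circle, the bound is exact and is approached by linear DOs. Nonlinear processing then gives no improvement in worst-case regret.
- We extend the lower bound to memory that grows linearly with time. For example, with a scalar disturbance and at least two real nonzero zeros of distinct moduli and no other zeros, it applies as soon as the number of discarded values is unbounded.

### C. Notation and Preliminaries

We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm or modulus, and $\oplus$ for the Minkowski sum. Balls are open and Euclidean. The lower density of $\mathcal A\subseteq\mathbb N_0$ is $\liminf_{N\to\infty}\#(\mathcal A\cap[0,N))/N$.

A map is *piecewise continuous* if its domain is a countable union of relatively closed sets, on each of which the map is continuous. This class is closed under composition. It contains all continuous maps and all semialgebraic maps, so it allows branching, linear programming, and the usual order-reduction rules. It also allows quantization.

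## II. System Model and Problem Description

Consider the model of [4] with as many measurements as disturbances:
$$x_{k+1}=\Phi x_k+\Gamma u_k+Gd_k,\qquad y_k=\Xi x_k,\qquad d_{k+1}=d_k+\Delta d_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ is known, and $d_k,y_k\in\mathbb R^q$. The initial values $x_0,d_0$ are arbitrary, and the increments are arbitrary subject to $\|\Delta d_k\|\le1$.

**Assumption 1** (Relative degree). *For some $r\ge1$, we have $\Xi\Phi^iG=0$ for $0\le i\le r-2$, and $H:=\Xi\Phi^{r-1}G$ is nonsingular.*

Let $\mathcal V=\{\xi:\Xi\Phi^i\xi=0,\ 0\le i<r\}$, and define the following linear maps on $\mathcal V$:
$$K=-H^{-1}\Xi\Phi^r,\qquad Z=\Phi+GK,\qquad C=K(Z-I).$$
The map $Z$ takes $\mathcal V$ into itself. Its eigenvalues are the invariant zeros, called *zeros* below.

**Assumption 2** (Zero dynamics). *One is not a zero, and $(K_1,Z)$ is observable for some row $K_1$ of $K$, taken to be the first.*

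**Remark 1.** For $q=1$, both assumptions hold whenever a DO with bounded error exists, after unobservable states are deleted. Indeed, the transfer function must be nonzero, which gives Assumption 1. If $KZ^j\xi=0$ for all $j$, then $\Phi^j\xi=Z^j\xi\in\mathcal V$ for all $j$, so $\xi=0$. Finally, a zero at one would make arbitrarily large constant disturbances invisible. For $q>1$, the assumptions are restrictions.

A *record* at time $k$ is a pair $(u_{0:k-1},y_{0:k})$. It is *feasible* if (1) can generate it with admissible increments. The posterior range $[\![\mathbf d_k]\!]^+$ is the set of values of $d_k$ on all admissible trajectories that generate the record.

**Definition 1** (DO with memory $M_k$). *A DO with memory $(M_k)$ is a recursion*
$$s_k=F_k(s_{k-1},u_{k-1},y_k)\in\mathbb R^{M_k},\qquad \hat d_k=h_k(s_k),$$
*with $s_0=F_0(y_0)$. Each $F_k$ is piecewise continuous on the whole Euclidean space, and each $h_k$ is arbitrary. The memory is bounded if $\sup_kM_k<\infty$.*

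Some regularity of $F_k$ is needed, since an arbitrary map can pack a whole record into one real number. No limit is placed on computing time or numerical precision.

For a feasible record with $k\ge n+r$, define
$$E_k=\sup_{d\in[\![\mathbf d_k]\!]^+}\|\hat d_k-d\|,\qquad E_k^*=\min_{z\in\mathbb R^q}\ \sup_{d\in[\![\mathbf d_k]\!]^+}\|z-d\|.$$
We use the infinity norm because the estimate in [4], the center of the interval hull, attains $E_k^*$ in this norm.

**Definition 2** (Optimality and regret). *A DO is optimal if $E_k=E_k^*$ on every feasible record with $k\ge n+r$. Its regret and competitive ratio are*
$$\mathrm{Reg}=\limsup_{k\to\infty}\,\sup\,(E_k-E_k^*),\qquad \mathrm{Rat}=\limsup_{k\to\infty}\,\sup\,E_k/E_k^*,$$
*where the suprema run over feasible records at time $k$.*

**Problem 1** (Existence condition). *When does an optimal DO with bounded memory exist?*

**Problem 2** (Cost of limited memory). *When none exists, what is the smallest regret, and how much memory is needed to improve on it?*

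Section III proves the lower bound and solves Problem 1. Section IV supplies the matching DOs for Problem 2, and Section V gives examples. Assumptions 1 and 2 hold throughout.

## III. Analysis of the Memory Requirement

### A. Lower Bound and Existence Condition

We first express the posterior range through the zero dynamics. A *reference solution* is a solution $(\bar x_j,\bar d_j)$ of (1) whose increments $v_j=\bar d_{j+1}-\bar d_j$ need not be admissible.

**Lemma 1.** *Suppose that a reference solution generates the record at time $k=N+r$, where $N\ge0$. Let*
$$\mathcal P_N(v)=\{\xi\in\mathcal V:\ \|v_j+CZ^j\xi\|\le1,\ 0\le j<N\}.$$
*Then the record is feasible if and only if $\mathcal P_N(v)\neq\emptyset$, and*
$$[\![\mathbf d_k]\!]^+=\big(\bar d_N+KZ^N\mathcal P_N(v)\big)\oplus[-r,r]^q. \tag{2}$$

*Proof:* Up to known input terms, Assumption 1 gives $y_i=\Xi\Phi^ix_0$ for $i<r$, and
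$$y_{j+r}=\Xi\Phi^rx_j+Hd_j. \tag{3}$$
Hence another solution generates the same record if and only if $\xi:=x_0-\bar x_0\in\mathcal V$ and $d_j=\bar d_j+KZ^j\xi$ for $0\le j\le N$. Its first $N$ increments are $v_j+CZ^j\xi$. Its remaining $r$ increments do not affect the record. ∎

Since $Z-I$ is invertible and commutes with $Z$, the pair $(c,Z)$ is observable, where $c$ is the first row of $C$. Thus $\mathcal P_N(v)$ is compact for $N\ge n$, and (2) gives $r\le E_k^*<\infty$.

Write $\mathcal V=\mathcal V_0+\mathcal V_1$ as a direct sum, with $\mathcal V_0=\ker Z^n$ and $\mathcal V_1=Z^n\mathcal V$. Then $m=\dim\mathcal V_1$ counts the nonzero zeros with multiplicity.

**Definition 3.** *The system is* periodic *if its nonzero zeros are simple and all their ratios are roots of unity. Otherwise it is* aperiodic. *It is* nondegenerate *if no ratio of two distinct nonzero zeros is a root of unity.*

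Systems with $m\le1$ are periodic, and nondegenerate systems with $m\ge2$ are aperiodic. By Assumption 2, $Z$ has one Jordan block per eigenvalue. Periodicity is therefore equivalent to
$$Z^\tau=\beta I\ \text{ on }\mathcal V_1\quad\text{for some integer }\tau\ge1\text{ and real }\beta\ne0. \tag{4}$$

Let $\mathcal V_u$ be the real invariant subspace associated with the zeros outside the unit circle, and define
$$W=\max\{\|K\zeta\|:\ \zeta\in\mathcal V_u,\ \|CZ^{-j}\zeta\|\le1\ \text{for all } j\ge1\}. \tag{5}$$
The first $n$ constraints define a compact set. Since $Z^{-j}\to0$ on $\mathcal V_u$, they imply all constraints beyond some index $J\ge n$, as in [13]. Thus $W$ is computed by finitely many linear programs.

By observability, $W>0$ if and only if $\mathcal V_u\ne\{0\}$. If there is exactly one zero $\lambda$ outside the unit circle, counted with multiplicity, then
$$W=|\lambda|/|\lambda-1|. \tag{6}$$

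**Theorem 1** (Lower bound). *Let the system be aperiodic, and consider a DO with memory $(M_k)$. Suppose that at least one of the following holds:*

- *(a) $\liminf_k M_k/k<1/m$;*
- *(b) the system is nondegenerate and $\liminf_k M_k/k<1$;*
- *(c) the system is nondegenerate, its zeros are real, and $\sup_k(k-M_k)=\infty$.*

*Then, for every sufficiently large $k$, there is a feasible record with $u=0$ on which*
$$E_k^*=r,\qquad E_k\ge r+W,\qquad E_k>r.$$

*Proof:* See Appendix A. ∎

**Remark 2.** The value $r$ is the smallest optimal error that any record can have. Without zeros on the unit circle, $r+W$ is asymptotically the largest (see Section IV-B). Thus, on one of the most informative records, the DO does as badly as the optimal DO does on the least informative record.

**Remark 3.** Memory $M_k=q(k+1)+n$ always suffices for optimality. The DO stores the state of the forced response to $u$ and all measurements with that response subtracted. For $q=1$, the thresholds in (b) and (c) are therefore sharp.

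**Theorem 2** (Existence condition). *An optimal DO with bounded memory exists if and only if the system is periodic.*

*Proof:* Bounded memory satisfies (a), so necessity follows from Theorem 1. Sufficiency is Theorem 3 below. ∎

**Remark 4.** Theorem 2 also holds for the Euclidean definition of optimality in [4]. The proof of Theorem 1 produces one estimate for two different cubes, and the center of a cube is its unique Euclidean optimal estimate. Conversely, Algorithm 1 below recovers the entire posterior range.

### B. Comparison to Existing Results

For fixed $\delta$, the SMFDO stores a bounded number of measurements, inputs, and interval hulls. Its updates are semialgebraic, so Definition 1 applies, with infinite bounds and empty sets encoded by flags. On an aperiodic system with a zero outside the unit circle, its regret is therefore at least $W>0$ for every $\delta$. Increasing $\delta$ does not make the regret tend to zero, and no other bounded-memory update does so either.

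This is consistent with the simulations in [4]. Their example is periodic (see Section V), and our hard records are adversarial, with some increments exactly at the bound.

Similarly, [9] keeps the gap between an outer bound and the exact range bounded. Theorem 1 shows that, in the present model, the corresponding loss in the point estimate cannot always be made small.

Several ingredients of our proof are classical. Dimension arguments bound real-valued communication in [14], and they have recently been applied to exact recurrent memory in [15]. Adversary arguments for linear programming with limited storage appear in [16]. Amplification of unresolved uncertainty by unstable modes underlies data-rate theorems such as [17].

A single dimension argument yields only one forgotten constraint. The new step is to combine several forgotten constraints so that one memory state is compatible with an open set of exactly determined zero-dynamics trajectories. This gives the exact constant $W$.

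## IV. Disturbance Observers Attaining the Limits

### A. Optimal Disturbance Observer for Periodic Systems

A reference solution can be computed linearly from any feasible record. Choose $\bar x_0$ by a pseudoinverse so that it matches $y_{0:r-1}$, and then set
$$\bar d_j=H^{-1}\Big(y_{j+r}-\Xi\Phi^r\bar x_j-\sum_{i=0}^{r-1}\Xi\Phi^{r-1-i}\Gamma u_{j+i}\Big),\qquad \bar x_{j+1}=\Phi\bar x_j+\Gamma u_j+G\bar d_j. \tag{7}$$

**Algorithm 1** (Optimal DO for a periodic system)

1. **Initialization:** choose $\tau,\beta$ as in (4).
2. At each $k\ge r$, advance (7). If $k>r$, set $j=k-r-1$, compute $v_j$, and execute Line 3 or Line 4.
3. If $j<n$, store $v_j$.
4. If $j\ge n$, write $j=n+a+\tau t$ with $0\le a<\tau$, and form the box $\beta^{-t}([-1,1]^q-v_j)$. Store it as $\mathcal B_a$ if $t=0$. Otherwise, intersect $\mathcal B_a$ with it.
5. For $k\ge n+r$, let $\mathcal P$ consist of all $\xi\in\mathcal P_n(v)$ with $CZ^{n+a}\xi\in\mathcal B_a$ for every stored box.
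6. Output the center of the interval hull of $\bar d_{k-r}+KZ^{k-r}\mathcal P$.

Line 2 needs only the latest reference state and the last $r+1$ inputs and outputs. Line 3 keeps the constraints that may involve $\mathcal V_0$. Line 4 merges parallel constraints. Lines 5 and 6 form the readout.

**Theorem 3.** *For a periodic system, Algorithm 1 is an optimal DO with bounded memory and continuous updates.*

*Proof:* By (4), $CZ^{n+a+\tau t}=\beta^tCZ^{n+a}$. Hence Line 4 imposes exactly the $j$th constraint of Lemma 1, and $\mathcal P=\mathcal P_{k-r}(v)$. Optimality follows from (2). Besides the data of Line 2, the algorithm stores $nq+2\tau q$ numbers. Its updates use only affine maps, maxima, and minima. ∎

### B. Tightness of the Lower Bound

For $\delta\ge n+r$, define
$$\rho_\delta=r+\max\{\|KZ^{\delta-r}\xi\|:\ \xi\in\mathcal P_{\delta-r}(0)\}.$$
By Lemma 1, this is the optimal error on the zero record at time $\delta$. If $\zeta$ attains (5), then $Z^{-(\delta-r)}\zeta\in\mathcal P_{\delta-r}(0)$. Hence $\rho_\delta\ge r+W$.

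**Theorem 4.** *There is a DO that is a fixed linear function of $u_{k-\delta:k-1}$ and $y_{k-\delta:k}$ and satisfies $E_k\le\rho_\delta$ on every feasible record with $k\ge\delta$. If no zero lies on the unit circle, then $\rho_\delta=r+W+O(\gamma^\delta)$ for some $\gamma\in(0,1)$.*

*Proof:* See Appendix B. ∎

The first assertion is an instance of the classical optimality of linear methods in optimal recovery [18]; compare also [10]. Its role here is to match Theorem 1.

**Corollary 1** (Exact cost of limited memory). *Let the system be aperiodic, with no zero on the unit circle. Over all DOs with bounded memory,*
$$\inf\mathrm{Reg}=W,\qquad \inf\mathrm{Rat}=1+W/r.$$
*The infima are the same over linear finite-window DOs, and over all DOs satisfying (a), (b), or (c).*

*Proof:* Theorem 1 gives the lower bounds. Since $E_k^*\ge r$, the DO of Theorem 4 has $\mathrm{Reg}\le\rho_\delta-r$ and $\mathrm{Rat}\le\rho_\delta/r$. Let $\delta\to\infty$. ∎

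**Remark 5.** With the exact increment range, the SMFDO also approaches these infima. Its set contains the posterior range and enforces the last $\delta$ measurements. By Appendix B, that set lies in a cube of radius $\rho_{\delta-1}$, so the center of its interval hull has $E_k\le\rho_{\delta-1}$. Under the hypotheses of Corollary 1, the SMFDO is thus asymptotically best possible in regret as $\delta\to\infty$, but so is a linear filter.

## V. Numerical Examples

The following values are computed from the formulas above.

**Example 1** (The system simulated in [4]). This system, taken from [19], has $n=3$, $q=2$, and
$$\Xi G=\begin{bmatrix}-0.0514&-0.0193\\0.0564&0.1470\end{bmatrix},$$
so $r=1$. The space $\mathcal V$ is spanned by $\xi=(1,0,1)^\top$, with $K\xi\approx(3.046,-1.133)^\top$ and $Z\xi\approx1.261\,\xi$. There is only one zero, so the system is periodic. Algorithm 1 with $\tau=1$ is optimal for all $k\ge4$, with no filtering interval.

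**Example 2** (Sampled integrators). A double integrator sampled with a zero-order hold has the single zero $-1$, so it has an optimal DO with bounded memory.

A sampled triple integrator has $r=1$ and zeros $-2\pm\sqrt3$ for every sampling period [20]. By (6), $W=(3+\sqrt3)/6$. Memory $k+4$ gives ratio one. Among DOs for which $k-M_k$ is unbounded above, the best ratio is
$$1+W=(9+\sqrt3)/6\approx1.789.$$

**Example 3** (No universal approximation factor). Consider the third-order system
$$y_k=d_{k-1}-(\lambda+\mu)d_{k-2}+\lambda\mu\,d_{k-3},\qquad \lambda>1,\quad 0<|\mu|<1.$$
It has $r=1$ and real zeros $\lambda,\mu$. The best bounded-memory ratio is $1+\lambda/(\lambda-1)$. This equals $102$ at $\lambda=1.01$ and tends to infinity as $\lambda\downarrow1$. At $\mu=0$ the system becomes periodic, and the best ratio drops to one.

## VI. Conclusion

Under Assumptions 1 and 2, an optimal DO with bounded memory and piecewise continuous updates exists exactly for periodic systems. For aperiodic systems without zeros on the unit circle, the infimal regret is $W$, and linear filters approach it. For nondegenerate aperiodic systems with a scalar disturbance, improving on $W$ requires asymptotically as many stored numbers as measurements.

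With zeros on the unit circle, Theorem 1 remains valid, but we have not proved it tight. We also do not claim sharp memory thresholds for degenerate systems or for $q>1$. Noisy measurements are outside the model.

## Appendix A: Proof of Theorem 1

Set $u=0$. For a sequence $v$, give the DO the output of the reference solution with $\bar x_0=0$, $\bar d_0=0$, and increments $v_j$. Define the extended state
$$\sigma_N=(s_{N+r},\bar x_N,\bar d_N)\in\mathbb R^{M_{N+r}+n+q}.$$
The value $\sigma_0$ is fixed. By (1) and (3), $\sigma_{N+1}$ is a piecewise continuous function of $(\sigma_N,v_N)$. Hence two sequences with the same $\sigma_N$ keep equal extended states when they are continued by the same increments.

We need three lemmas.

**Lemma 2.** *Let $f$ be a piecewise continuous map from a closed cube of dimension $L$ into $\mathbb R^M$, with $L>M$. Then $f$ is constant on a connected set with more than one point.*

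*Proof:* By the Baire category theorem, $f$ is continuous on a closed subcube of dimension $L$. Hurewicz's theorem states that a continuous map from an $L$-dimensional compact metric space into $\mathbb R^M$ has a fiber of dimension at least $L-M$ [21, Theorem VI 7]. A compact metric space of positive dimension is not totally disconnected [21, Chapter II]. ∎

The next lemma finds a constraint whose position the DO has forgotten.

**Lemma 3.** *Let the system be aperiodic. Fix $N<N'$, a value $\sigma$ of $\sigma_N$, and a ball $\mathcal B\subset\mathcal V$. Let $\mathcal J$ be a set of integers in $[\max\{N,n\},N')$ with*
$$\#\mathcal J>M_{N'+r}+n+q, \tag{8}$$
*and fix signs $\epsilon_j\in\{-1,1\}$ for $j\in\mathcal J$.*

*Then there are $j_*\in\mathcal J$, a ball $\mathcal B'\subseteq\mathcal B$, and a state $\sigma'$ with the following property. For every $\xi\in\mathcal B'$, some block $v_{N:N'-1}$ takes $\sigma_N=\sigma$ to $\sigma_{N'}=\sigma'$ and satisfies*
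$$\|v_j+CZ^j\xi\|\le1\quad(N\le j<N'),\qquad \epsilon_{j_*}\big(v_{j_*}^{(1)}+cZ^{j_*}\xi\big)=1, \tag{9}$$
*where the superscript denotes the first component.*

*Proof:* The functionals $cZ^j$ on $\mathcal V$ are nonzero, because $(c,Z)$ is observable and $\mathcal V_1\ne\{0\}$. For $j\ge n$ they are pairwise nonproportional. Indeed, if $cZ^j=\beta cZ^i$ with $j>i\ge n$, then observability gives $(Z^{j-i}-\beta I)Z^i=0$, which implies (4).

For $j\in\mathcal J$, we can therefore write $\epsilon_jcZ^j\eta=\alpha_j\langle\nu_j,\eta\rangle$, with $\alpha_j>0$ and distinct unit vectors $\nu_j\in\mathcal V$. Choose $\chi\in[0,1)$ such that $\langle\nu_i,\nu_j\rangle\le\chi$ for $i\ne j$.

Shrink $\mathcal B$ so that its center $\xi_0$ and radius $b$ satisfy
$$\|CZ^j(\xi-\xi_0)\|\le1\qquad(\xi\in\mathcal B,\ N\le j<N'). \tag{10}$$
In particular, $\alpha_jb\le1$. Choose $0<b_1<b_2<b$ with $\chi b_2<b_1$.

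For $t\in[b_1,b_2]^{\mathcal J}$, define a block as follows. Start from $v_j=-CZ^j\xi_0$, and add $\epsilon_j(1-\alpha_jt_j)$ to its first component when $j\in\mathcal J$. For $\xi\in\mathcal B$, the unmodified components satisfy the inequalities in (9), by (10). The modified components give
$$\epsilon_j\big(v_j^{(1)}+cZ^j\xi\big)=1-\alpha_j\big(t_j-\langle\nu_j,\xi-\xi_0\rangle\big). \tag{11}$$
The right side is at least $1-2\alpha_jb\ge-1$. It is at most one exactly when $\langle\nu_j,\xi-\xi_0\rangle\le t_j$.

The map $t\mapsto\sigma_{N'}$ is piecewise continuous. By (8) and Lemma 2, it has a constant value $\sigma'$ on a connected set $\mathcal S$ with more than one point. Some coordinate $t_{j_*}$ is nonconstant on $\mathcal S$, so its values contain a nonempty open interval $\mathcal I\subset[b_1,b_2]$.

Consider the open set of $\xi\in\mathcal B$ satisfying
$$\langle\nu_{j_*},\xi-\xi_0\rangle\in\mathcal I,\qquad \langle\nu_j,\xi-\xi_0\rangle<b_1\quad(j\in\mathcal J,\ j\ne j_*).$$
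It contains $\xi_0+a\nu_{j_*}$ for every $a\in\mathcal I$, since $\chi b_2<b_1$. Let $\mathcal B'$ be a ball inside it. For $\xi\in\mathcal B'$, choose $t\in\mathcal S$ with $t_{j_*}=\langle\nu_{j_*},\xi-\xi_0\rangle$. Then (11) gives (9). ∎

We cannot choose the index $j_*$. The following lemma provides large index sets in which every index is useful.

**Lemma 4.** *There is a chain of subspaces $\{0\}=\mathcal L_0\subseteq\dots\subseteq\mathcal L_\ell=\mathcal V_1$ with the following property. For each $\zeta\in\mathcal L_i\setminus\mathcal L_{i-1}$, there are an open neighborhood $\mathcal U$ of $\zeta$ in $\mathcal L_i$, a set $\mathcal A$ of integers $j\ge n$, and signs $\epsilon_j$ such that*
$$\epsilon_jcZ^j\zeta'>0\qquad(\zeta'\in\mathcal U,\ j\in\mathcal A). \tag{12}$$
*The set $\mathcal A$ can be chosen:*

- *(a) with lower density at least $1/m$;*
- *(b) with lower density at least any prescribed $\theta<1$, if the system is nondegenerate;*
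- *(c) with finite complement, if the system is nondegenerate and its zeros are real.*

*Proof:* For $\zeta\in\mathcal V_1$, the sequence $f_\zeta(j)=cZ^j\zeta$ is a unique linear combination of terms $j^b\lambda^j$. Here $\lambda$ is a nonzero zero and $b$ is less than its multiplicity. The coefficients depend linearly on $\zeta$, and observability shows that they all vanish only for $\zeta=0$.

List the distinct sequences $j^b|\lambda|^j$ as $g_1,\dots,g_\ell$, in increasing order of growth. Let $\mathcal L_i$ consist of those $\zeta$ for which only terms of sizes $g_1,\dots,g_i$ occur. There is $\kappa>0$ such that
$$|f_\zeta(j)|\le\kappa|\zeta|\,g_i(j)\qquad(\zeta\in\mathcal L_i,\ j\ge1). \tag{13}$$

For $\zeta\in\mathcal L_i\setminus\mathcal L_{i-1}$, we have
$$f_\zeta(j)/g_i(j)=\varphi(j)+o(1),\qquad \varphi(j)=\sum_{l=1}^{m'}a_l\omega_l^j.$$
Here $1\le m'\le m$, all $a_l\ne0$, and $\omega_l=\lambda_l/|\lambda_l|$ for distinct zeros $\lambda_l$ of a common modulus.

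Fix $\varepsilon>0$. Let $\mathcal A$ be $\{j:|\varphi(j)|>2\varepsilon\}$ with finitely many indices removed, so that $j\ge n$ and $|f_\zeta(j)|\ge\varepsilon g_i(j)$ on $\mathcal A$. Take $\epsilon_j=\operatorname{sign}f_\zeta(j)$ and $\mathcal U=\{\zeta'\in\mathcal L_i:|\zeta'-\zeta|<\varepsilon/\kappa\}$. Then (13) gives (12). It remains to choose $\varepsilon$.

*(a)* The vector $(\varphi(j),\dots,\varphi(j+m'-1))$ is the image of $(a_l\omega_l^j)_l$ under a fixed invertible Vandermonde matrix. Its norm is therefore bounded away from zero, uniformly in $j$. For small $\varepsilon$, every $m'$ consecutive large indices include an element of $\mathcal A$.

*(b)* Let $\mathcal T$ be the closure of the powers of $\omega=(\omega_1,\dots,\omega_{m'})$ in the torus. It is a compact subgroup with finitely many components, say $D$, each a translate of a subtorus. By the Kronecker–Weyl theorem, the powers of $\omega$ are uniformly distributed in $\mathcal T$ with respect to Haar measure [22, Chapter 4].

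Each component contains all the points $\omega^{j_0+Dt}$, $t\ge0$, for some $j_0$. Nondegeneracy makes the numbers $\omega_l^D$ distinct. By the Vandermonde argument, $\psi(z)=\sum_la_lz_l$ does not vanish identically on any component. Since $\psi$ is real analytic on each component, its zero set has Haar measure zero.

Consequently, the measure of the closed set $\{|\psi|\le2\varepsilon\}$ tends to zero with $\varepsilon$. This measure bounds the upper density of the complement of $\mathcal A$.

*(c)* Distinct real zeros of equal modulus have ratio $-1$. Thus $m'=1$, and $|\varphi|$ is a positive constant. ∎

We now prove the theorem in two steps.

*Step 1 (One memory state for an open set of trajectories):* We construct $N_0\ge n$, a ball $\mathcal B$, and a state $\sigma_*$ such that every $\xi\in\mathcal B$ admits a sequence $v^\xi_{0:N_0-1}$ with
$$\sigma_{N_0}=\sigma_*,\qquad \xi\in\mathcal P_{N_0}(v^\xi)\subseteq\xi+\mathcal V_0. \tag{14}$$

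The construction proceeds in stages. We maintain a time $N$, a ball $\mathcal B$, a state $\sigma$, and a finite list $\mathcal F$ of functionals of the form $\pm cZ^j$, with $n\le j<N$. The invariant is that every $\xi\in\mathcal B$ admits $v_{0:N-1}$ with
$$\sigma_N=\sigma,\qquad \xi\in\mathcal P_N(v)\subseteq\xi+\{\eta\in\mathcal V:\ f\eta\le0\ \text{for all } f\in\mathcal F\}. \tag{15}$$
Initially, $N=0$, $\sigma=\sigma_0$, the list is empty, and $\mathcal B$ is any ball.

An application of Lemma 3 preserves (15) and adds $\epsilon_{j_*}cZ^{j_*}$ to the list. To see this, take $\xi\in\mathcal B'\subseteq\mathcal B$ and append the block of Lemma 3 to the sequence already assigned to $\xi$. By (9), $\xi$ remains feasible, and every feasible $\xi+\eta$ satisfies $\epsilon_{j_*}cZ^{j_*}\eta\le0$.

Let $\mathcal C=\{\eta\in\mathcal V_1:f\eta\le0\text{ for all }f\in\mathcal F\}$. This closed cone can only shrink. We show by induction on $i$ that finitely many stages give $\mathcal C\cap\mathcal L_i=\{0\}$. The case $i=0$ is immediate.

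Suppose that $\mathcal C\cap\mathcal L_{i-1}=\{0\}$. The unit vectors of $\mathcal C\cap\mathcal L_i$ form a compact subset of $\mathcal L_i\setminus\mathcal L_{i-1}$. Cover it by finitely many neighborhoods $\mathcal U$ from Lemma 4, using the case that matches the hypothesis of Theorem 1. In case (b), take $\theta>\liminf_kM_k/k$.

Treat these neighborhoods in turn. For the associated set $\mathcal A$, there is $N'>N$ such that $\mathcal J=\mathcal A\cap[N,N')$ satisfies (8). In cases (a) and (b), this holds because the lower density of $\mathcal A$ exceeds $\liminf_kM_k/k$. In case (c), it holds because $\mathcal A$ has finite complement and $k-M_k$ is unbounded above.

Apply Lemma 3 with the signs of Lemma 4. Whichever index $j_*$ results, the new functional is positive on $\mathcal U$, by (12). Thus $\mathcal C$ no longer meets $\mathcal U$. After all the neighborhoods have been treated, $\mathcal C\cap\mathcal L_i=\{0\}$.

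Finally, $\mathcal C=\{0\}$. Every functional in $\mathcal F$ vanishes on $\mathcal V_0$, so (15) becomes (14). At least one stage was used, so $N_0\ge n$.

*Step 2 (Amplification):* Let $\xi_0$ be the center of the final ball $\mathcal B$. For each sufficiently large $N\ge N_0$, we choose $\eta\in\mathcal V_1$ such that
$$\xi_0\pm\eta\in\mathcal B,\qquad \|CZ^j\eta\|\le1\quad(N_0\le j<N),\qquad \|KZ^N\eta\|\ge W,\qquad KZ^N\eta\ne0. \tag{16}$$
If $W>0$, take $\eta=Z^{-N}\zeta$, where $\zeta$ attains (5). This vector tends to zero as $N\to\infty$, so (16) holds for all large $N$. If $W=0$, take any sufficiently small $\eta\in\mathcal V_1$ with $KZ^N\eta\ne0$. Such a vector exists by observability and the invertibility of $Z$ on $\mathcal V_1$.

Put $\xi^\pm=\xi_0\pm\eta$. Extend both $v^{\xi^+}$ and $v^{\xi^-}$ by the same increments,
$$v_j=-CZ^j\xi_0\qquad(N_0\le j<N),$$
and call the results $v^+$ and $v^-$. By (14) and (16),
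$$\xi^\pm\in\mathcal P_N(v^\pm)\subseteq\xi^\pm+\mathcal V_0.$$
Both records at time $k=N+r$ are therefore feasible. They have the same $\sigma_N$, and hence the same $\bar d_N$ and the same estimate $\hat d_k$.

Since $Z^N$ vanishes on $\mathcal V_0$, Lemma 1 shows that their posterior ranges are cubes of radius $r$ with centers
$$z^\pm=\bar d_N+KZ^N\xi_0\pm KZ^N\eta.$$
Thus $E_k^*=r$ on both records, while the errors of the DO are $r+\|\hat d_k-z^\pm\|$. By the triangle inequality, one of these is at least $r+\|KZ^N\eta\|$. The conclusion follows from (16). ∎

## Appendix B: Proof of Theorem 4

*Step 1 (Linear estimate):* Let $T=\delta-r\ge n$, and shift time so that the window is $[0,\delta]$. Compute a reference solution from the window data by (7).

Apply linear programming duality to each row of $KZ^T$ over the compact symmetric set $\mathcal P_T(0)$. This gives $q\times q$ matrices $\Lambda_0,\dots,\Lambda_{T-1}$ such that
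$$KZ^T=\sum_{j<T}\Lambda_jCZ^j,$$
and every row of $[\Lambda_0\ \cdots\ \Lambda_{T-1}]$ has $\ell_1$ norm at most $\rho_\delta-r$. Define
$$\hat d=\bar d_T-\sum_{j<T}\Lambda_jv_j.$$
This is a fixed linear function of the window data.

By the proof of Lemma 1, every admissible trajectory consistent with these data has $d_j=\bar d_j+KZ^j\xi$ for $j\le T$ and some $\xi\in\mathcal V$. Therefore
$$d_\delta-\hat d=\sum_{j<T}\Lambda_j\Delta d_j+\sum_{j=T}^{\delta-1}\Delta d_j,$$
whose norm is at most $\rho_\delta$.

*Step 2 (Convergence):* Suppose that no zero lies on the unit circle. Choose $\gamma\in(0,1)$ larger than the modulus of every zero inside it. For $\xi\in\mathcal P_T(0)$, write $\xi=\xi_s+\xi_u$, with $\xi_u\in\mathcal V_u$ and $\xi_s$ in the stable invariant subspace.

Since $\mathcal P_T(0)\subseteq\mathcal P_n(0)$ and the latter set is bounded, there is $\kappa$, independent of $T$ and $\xi$, such that
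$$\|KZ^j\xi_s\|\le\kappa\gamma^j,\qquad \|CZ^j\xi_s\|\le\kappa\gamma^j\qquad(j\ge0).$$

Recall that the first $J$ constraints in (5) imply the others. For $T\ge J$, the vector $\zeta=Z^T\xi_u$ satisfies
$$\|CZ^{-j}\zeta\|\le1+\kappa\gamma^{T-J}\qquad(1\le j\le J).$$
By homogeneity,
$$\|KZ^T\xi\|\le W(1+\kappa\gamma^{T-J})+\kappa\gamma^T.$$
Together with $\rho_\delta\ge r+W$, this proves the claim. ∎
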